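# THE BIT COMPLEXITY OF FEDERATED BILEVEL OPTIMIZATION: EVERY COALITION PAYS ITS SHARE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Anarchic federated bilevel optimization lets clients report at any time, from stale models, after any amount of local work. We ask how much communication this freedom can save. Consider $m$ clients, dimension $q$ and lower-level condition number $\kappa\ge 2m$. We prove that one $\epsilon$-accurate hypergradient costs $\Theta(q\sqrt{m\kappa}\log(\kappa/\epsilon))$ uplink bits once $q$ exceeds a fixed polynomial in $\kappa/\epsilon$. More precisely, every coalition of $k\ge2$ clients must send a constant multiple of $k/m$ of this amount in the worst case. So must a single straggler, provided the total traffic is at most $q^{1.01}$. The lower bounds hold on quadratic problems, for all randomized protocols, with unlimited interaction, unlimited local computation and free broadcast. One protocol matches them for all coalitions at once. For solving a quadratic bilevel problem with outer condition number $\kappa_\Phi$, the cost is $\tilde\Theta(q\sqrt{m\kappa\kappa_\Phi})$. Reusing old hypergradients therefore saves at most a logarithmic factor.

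## 1 INTRODUCTION

In federated learning (FL), clients train a shared model through a server while keeping their data. Their uplinks are usually the scarce resource, and they differ widely in speed and availability.

In bilevel optimization (BO), the objective depends on the solution of a second optimization problem. Its gradient, the hypergradient, contains the inverse of the lower-level Hessian.

In federated bilevel optimization (FBO), that Hessian is an average of matrices held by different clients. The paper *Anarchic Federated Bilevel Optimization* (AFBO) proposes to let clients work with almost no coordination. Each client inverts its own Hessian, and the server averages the latest reports. This estimator is biased when the Hessians differ. For the scalars $1$ and $1/\kappa$, the mean of the inverses is $(1+\kappa)/2$, while the inverse of the mean is below $2$.

The question behind AFBO survives this defect. Can local computation, stale information, or extra effort by fast clients replace communication? Oracle lower bounds do not answer it, because an unrestricted client may send any function of its data. The usual finite-sum hard instances also give each client only about $q/m$ coordinates, so their oracle answers are cheap to transmit.

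**Our contributions.** We answer the question with no restriction on the content of messages.

- We determine the bit complexity of the federated hypergradient up to absolute constants, jointly in $m$, $\kappa$ and $\epsilon$, in polynomially large dimension. The same bound holds for single-level quadratic minimization, where the dependence on $\kappa$ was left open by Korhonen & Alistarh (2021).
- We determine the cost for every coalition of clients. The load per client is $\Theta(q\sqrt{\kappa/m}\log(\kappa/\epsilon))$. Thus the speedup in communication is $\sqrt m$, and fast clients cannot take over the share of slow ones.
- We show that the outer and inner condition numbers multiply in the cost of solving a quadratic FBO problem.

Section 2 discusses earlier work. Section 3 gives the model and the matching protocol. Section 4 states the results and outlines the lower bound, and Section 5 concludes. All proofs are in Appendix A.

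## 2 RELATED WORK

### 2.1 FEDERATED LEARNING

Anarchic participation was introduced by Yang et al. (2022). Bit lower bounds for distributed optimization go back to Tsitsiklis & Luo (1987). Korhonen & Alistarh (2021) proved an unconditional bound of order $mq$ times a logarithm, and noted that their method gains nothing from large $\kappa$. Vempala et al. (2020) and Ghadiri et al. (2024) obtained bounds of order $mq+q^2$ for least squares, up to precision factors. These do not describe the high-dimensional regime, where iterative methods are cheaper.

Known bounds with accelerated rates restrict the algorithm. Arjevani & Shamir (2015) count rounds under a structural assumption on local computation. He et al. (2023) obtain the per-client rate $q\sqrt{\kappa/m}$ for linear-spanning methods with worst-case independent unbiased compressors. Woodworth & Srebro (2016) and Lan & Zhou (2018) count oracle calls for finite sums. Braverman et al. (2020), Dereziński et al. (2026) and Shamir (2026) count matrix-vector products. Our lower bound allows arbitrary encodings of the clients' entire data.

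### 2.2 BILEVEL OPTIMIZATION

Ghadimi & Wang (2018) analyzed methods based on approximate hypergradients. Ji & Liang (2023) proved oracle lower bounds for strongly convex BO under a span assumption. Theorem 2 below is a counterpart for communication that needs no such assumption.

### 2.3 FEDERATED BILEVEL OPTIMIZATION

FedNest (Tarzanagh et al., 2022) and FedMBO (Huang et al., 2023) estimate the hypergradient through repeated exchanges of Hessian-vector products. SimFBO (Yang et al., 2023) spreads these exchanges across outer iterations, and AFBO tries to remove them. These papers give upper bounds for particular algorithms. We bound what any such redesign can achieve.

## 3 FEDERATED BILEVEL OPTIMIZATION WITH ARBITRARY MESSAGES

### 3.1 SYSTEM SETTING AND PROBLEM FORMULATION

Client $i\in\mathcal M=\{1,\dots,m\}$ holds functions $f_i,g_i$ on $\mathbb R^q\times\mathbb R^q$. The problem is
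$$\min_x\ \Phi(x)=\frac1m\sum_i f_i(x,y^*(x)),\qquad y^*(x)=\arg\min_y\frac1m\sum_i g_i(x,y).$$
At $(x,y^*(x))$, put $a_i=\nabla_xf_i$, $b_i=\nabla_yf_i$, $J_i=\nabla^2_{xy}g_i$ and $H_i=\nabla^2_{yy}g_i$. Write $a,b,J,H$ for their averages. Then
$$\nabla\Phi(x)=a-JH^{-1}b .$$

In a *protocol*, all parties share random coins and see every bit written. The transcript and the coins determine whether to stop and which client writes next. That client writes a bit that is any measurable function of its data, the transcript and the coins. The output is a function of the transcript and the coins.

This model includes local steps, compression, server memory and adaptive client selection. A participation pattern that is independent of the data is part of the coins, and a stale client ignores recent bits. A data-dependent decision to stay silent counts as one bit.

### 3.2 ALGORITHM DESIGN

The upper bound combines two known tools: Point-SAGA (Defazio, 2016) and stochastic rounding (Alistarh et al., 2017). Fix a tolerance $\zeta>0$. For $\Delta\in\mathbb R^{2q}$, let $l\ge0$ be the least integer with $\|\Delta\|\le2^l\zeta$. Define $Q(\Delta)$ by rounding each coordinate, without bias, to an adjacent multiple of $2^l\zeta/\sqrt{2q}$.

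---
**Algorithm 1** Quantized Point-SAGA for $Hv=b$

1. Set $\gamma=\sqrt{\kappa/m}$ and $v=r_1=\dots=r_m=0$. Let $\bar r$ denote the current mean of the $r_i$.
2. Repeat $T$ times:
   - The **server** draws $i$ uniformly and waits for that client.
   - **Client** $i$ computes $v^+=(I+\gamma H_i)^{-1}(v+\gamma(b+r_i-\bar r))$ and $r_i^+=H_iv^+-b$.
   - It sends $Q(\Delta)$, where $\Delta=\big(\sqrt{1+\gamma/\kappa}\,(v^+-v),\ \sqrt{\gamma^2+\gamma}\,(r_i^+-r_i)\big)$.
   - The **server** undoes the two scalings and adds half of the result to $(v,r_i)$.
3. Return $\hat v=v$.
---

### 3.3 PROCEDURE

To estimate a hypergradient, the clients upload rounded copies of $b_i$, and the server runs Algorithm 1. The clients then upload rounded copies of $a_i-J_i\hat v$, which the server averages. Delays affect the waiting time but not the number of bits.

## 4 COMMUNICATION ANALYSIS

### 4.1 DEFINITIONS AND ASSUMPTIONS

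**Definition 1** *For $S\subseteq\mathcal M$, $\mathrm{cost}(S)$ is the supremum over instances of the expected number of bits written by the clients in $S$.*

**Definition 2** *An output $\hat h$ is an $\epsilon$-accurate hypergradient if $\mathbb E\|\hat h-\nabla\Phi(x)\|^2\le\epsilon$. An output $\hat x$ is $\epsilon$-stationary if $\mathbb E\|\nabla\Phi(\hat x)\|^2\le\epsilon$.*

**Assumption 1** *(One hypergradient) The points $x$ and $y^*(x)$ are public. For all $i$, $\|a_i\|,\|b_i\|,\|J_i\|\le1$ and $I/\kappa\preceq H_i\preceq I$.*

**Assumption 2** *(Quadratic FBO) Each $g_i$ equals $\frac12y^\top H_iy+x^\top J_iy$, with $H_i,J_i$ bounded as above. Each $f_i$ is quadratic, with $\|\nabla^2f_i\|,\|\nabla f_i(0)\|\le1$. Moreover $I/\kappa_\Phi\preceq\nabla^2\Phi\preceq I$, where $\kappa_\Phi\ge4$.*

Throughout, $m\ge2$ and $\kappa\ge2m$. The symbols $c,C,\epsilon_0$ denote positive absolute constants. Matrix norms are operator norms unless marked $F$.

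### 4.2 MAIN RESULTS

**Theorem 1** *Under Assumption 1, let $\epsilon\le\epsilon_0$ and $\mathcal B=q\sqrt{\kappa/m}\,\log(\kappa/\epsilon)$.*

*(a) If $q\ge\log(\kappa/\epsilon)$, the procedure of Section 3.3 returns an $\epsilon$-accurate hypergradient with $\mathrm{cost}(S)\le C|S|\mathcal B$ for every $S$.*

*(b) If $q\ge(\kappa/\epsilon)^C$, every protocol that returns an $\epsilon$-accurate hypergradient on all instances has*
$$\mathrm{cost}(S)\ge c\,|S|\,\mathcal B\qquad\text{for every }S\text{ with }|S|\ge2 .$$
*The same holds for $|S|=1$ if $\mathrm{cost}(\mathcal M)\le q^{1.01}$.*

**Remark:** The coalition bound does not follow by adding bounds for single clients or pairs. A protocol could identify the few clients that matter on a given instance and ignore the rest. We need instances on which all clients in $S$ matter at once.

Conditions of both kinds in (b) are necessary. A client can upload its Hessian with $\tilde O(q^2)$ bits, so the dimension must be large. If all other clients do so, a single straggler can finish the computation with $\tilde O(q)$ bits. We have not optimized the exponents $C$ and $1.01$.

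**Corollary 1** *For $\epsilon\le\epsilon_0$ and $q\ge(\kappa/\epsilon)^C$, the optimal total cost of one hypergradient is $\Theta(q\sqrt{m\kappa}\log(\kappa/\epsilon))$. The same holds for finding the minimizer of $\frac1m\sum_i(\frac12v^\top H_iv-b_i^\top v)$ with mean squared error $\epsilon$.*

An optimization method need not compute every hypergradient from scratch. The next theorem shows that it gains little by avoiding this.

**Theorem 2** *Under Assumption 2, let $\epsilon\le\epsilon_0(\kappa\kappa_\Phi)^{-3}$, $q\ge\epsilon^{-C}$ and $\mathcal B'=q\sqrt{\kappa\kappa_\Phi/m}\,\log(1/\epsilon)$. Every protocol that finds $\epsilon$-stationary points has $\mathrm{cost}(S)\ge c|S|\mathcal B'$, under the same conditions on $S$ as in Theorem 1(b). One protocol attains $\mathrm{cost}(S)\le C|S|\mathcal B'\log(1/\epsilon)$ for all $S$.*

### 4.3 SKETCH OF PROOF

Give $k$ clients independent, uniformly random orthogonal projections $P_1,\dots,P_k$ of rank $n/k$ in $\mathbb R^n$. Let $\Lambda=\sum_iP_i$ and fix a unit vector $e$. Low rank makes $\Lambda$ ill-conditioned, while random orientation makes each client's vectors cost $n$ bits to describe.

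**Proposition 1** *Let $Z$ exceed an absolute constant. Let $2\le k\le Z$ and $1/Z\le\lambda\le1$, and let $n\ge Z^C$ be a multiple of $k$. Suppose a deterministic protocol finds $v=(\lambda I+\Lambda)^{-1}e$ within distance $Z^{-1/4}\lambda^{-1/2}$ with probability at least $1/2$.*

*(i) On some input it writes at least $ckn\lambda^{-1/2}\log Z$ bits.*

*(ii) If $k=2$ and it never writes more than $20n^{1.01}$ bits, then on some input client 1 alone writes that many.*

Call a random quantity *negligible* if its second moment is at most $Z^Cn^{-c}$. Write $U\approx V$ if $U-V$ is negligible, and write $\mathrm{err}$ for a number at most $Z^Cn^{-c}$. The exponent in the hypothesis $n\ge Z^C$ is chosen last. Put
$$Y_i=\frac{kP_i-I}{\sqrt{k-1}},\qquad\text{so that}\qquad Y_i^2=I+\frac{k-2}{\sqrt{k-1}}\,Y_i. \tag{1}$$

The solution is spread along a walk from $e$ that never uses the same client twice in a row.

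**Lemma 1** *There are unit vectors $z_j^i$, for $1\le i\le k$ and $1\le j\le\lceil2\lambda^{-1/2}\log n\rceil+1$, with the following properties. Put $\mathcal W_j=(z_\ell^i)_{i,\,\ell\le j}$, $w_0^i=e$, and for $j\ge1$*
$$w_j^i=\frac1{\sqrt{k-1}}\sum_{l\ne i}z_j^l,\qquad u_j=\frac1{\sqrt k}\sum_iz_j^i .$$

*(a) The vector $z_j^i$ has an $O(n\log n)$-bit description and is a function of $(P_i,\mathcal W_{j-1})$.*

*(b) Distinct vectors among $e$ and the $z_j^i$ have negligible inner products, and $Y_iw_j^i\approx z_{j+1}^i$.*

*(c) We have $\langle v,u_j\rangle\approx\alpha(-\theta)^j$, where $\alpha\ge1/(3\sqrt\lambda)$ and $\theta\ge e^{-\sqrt{2\lambda}}$.*

Cut the transcript into phases, and let $\Pi_t$ be its first $t$ phases. A *hint* is any function of all the inputs with at most $2^{\sqrt n}$ values. We measure what is known about level $j$ by
$$A_j^i(t)=\sup_{\text{hints }h}\mathbb E\big\|\mathbb E[z_j^i\mid\mathcal W_{j-1},\Pi_t,h]\big\|^2,\qquad A_j(t)=\sum_iA_j^i(t).$$

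**Lemma 2** *There is an absolute constant $c_1>0$ with the following property. Let $0<\delta<1$, and let the protocol write at most $20n^{1.01}$ bits. Suppose that (i) every phase has at most $c_1\delta kn$ bits, or (ii) $k=2$ and client 1 writes at most that many bits in every phase. Then $A_j(0)\le\mathrm{err}$, and for $j,t\ge1$,*
$$A_{j+2}(t)\le(1-\delta)A_j(t-1)+\delta A_j(t)+\mathrm{err}.$$

So a phase of order $kn$ bits moves the protocol only a constant number of levels along the walk. The two coefficients sum to exactly one. Errors therefore add instead of multiplying, which is why polynomial dimension suffices.

The main difficulty in Lemma 2 is that a short message can unlock a long earlier one. We replay one phase many times, with the same input for one client and fresh inputs for the others. The earlier transcript is then paid for only once.

This replay resembles the multi-instance method for algorithms with advice (Chung et al., 2020). Revealing the beginning of the walk comes from pointer chasing (Nisan & Wigderson, 1993). The factor $k$ arises because an average of independent vectors is only as predictable as its terms, as in the CEO problem (Berger et al., 1996).

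## 5 CONCLUSION

In high dimension, each client's share of a federated hypergradient is $\Theta(q\sqrt{\kappa/m}\log(\kappa/\epsilon))$ bits. Local computation, staleness and coding cannot reduce it. The smallest dimension at which this holds remains open, as does the logarithmic gap in Theorem 2.

## REFERENCES

- *Anarchic Federated Bilevel Optimization.* Manuscript.
- D. Alistarh, D. Grubic, J. Li, R. Tomioka, M. Vojnovic. QSGD. NeurIPS, 2017.
- Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.
- T. Berger, Z. Zhang, H. Viswanathan. The CEO problem. IEEE Trans. Inf. Theory, 1996.
- M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. COLT, 2020.
- K.-M. Chung, S. Guo, Q. Liu, L. Qian. Tight quantum time-space tradeoffs for function inversion. FOCS, 2020.
- A. Defazio. A simple practical accelerated method for finite sums. NeurIPS, 2016.
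- M. Dereziński, E. Epperly, R. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
- S. Ghadimi, M. Wang. Approximation methods for bilevel programming. arXiv, 2018.
- M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff, G. Ye. Improving the bit complexity of communication for distributed convex optimization. STOC, 2024.
- Y. He, X. Huang, K. Yuan. Unbiased compression saves communication in distributed optimization: when and how much? NeurIPS, 2023.
- M. Huang, D. Zhang, K. Ji. Achieving linear speedup in non-IID federated bilevel learning. ICML, 2023.
- K. Ji, Y. Liang. Lower bounds and accelerated algorithms for bilevel optimization. JMLR, 2023.
- J. Korhonen, D. Alistarh. Towards tight communication lower bounds for distributed optimisation. NeurIPS, 2021.
- G. Lan, Y. Zhou. An optimal randomized incremental gradient method. Math. Program., 2018.
- E. Meckes. *The Random Matrix Theory of the Classical Compact Groups.* Cambridge, 2019.
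- A. Montanari. Estimating random variables from random sparse observations. Eur. Trans. Telecommun., 2008.
- N. Nisan, A. Wigderson. Rounds in communication complexity revisited. SIAM J. Comput., 1993.
- P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA, 2012.
- O. Shamir. A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874, 2026.
- D. Tarzanagh, M. Li, C. Thrampoulidis, S. Oymak. FedNest. ICML, 2022.
- J. Tsitsiklis, Z.-Q. Luo. Communication complexity of convex optimization. J. Complexity, 1987.
- S. Vempala, R. Wang, D. Woodruff. The communication complexity of optimization. SODA, 2020.
- B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.
- A. Xu, M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. NeurIPS, 2017.
- H. Yang, X. Zhang, P. Khanduri, J. Liu. Anarchic federated learning. ICML, 2022.
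- Y. Yang, P. Xiao, K. Ji. SimFBO. NeurIPS, 2023.

## A PROOF OF THEOREMS AND LEMMAS

The vectors in A.2–A.5 have norm at most $Z^C\log n$. Negligibility is preserved by multiplication by such quantities, by sums of $Z^C\log n$ terms, and by conditional expectation. For quantities of this size, a small first moment also implies negligibility.

### A.1 USEFUL LEMMAS FROM PREVIOUS RESULTS

The inputs that produce a given transcript of a deterministic protocol form a product set. Independent inputs therefore stay independent given a transcript. We use this fact throughout.

**Lemma 3 (Meckes, 2019, Theorem 5.17)** *Let $U$ be uniform on $SO(n)$, $n\ge3$, and let $D$ be $\ell$-Lipschitz in the Frobenius norm. Then $\Pr(D(U)\ge\mathbb ED(U)+s)\le\exp(-cns^2/\ell^2)$.*

**Lemma 4 (Donsker–Varadhan; see Xu & Raginsky, 2017)** *Let $X'$ be a copy of $X$ that is independent of $V$. For bounded $f$,*
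$$\mathbb Ef(X,V)\le\mathrm{MI}(X;V)+\log\mathbb E\exp f(X',V),$$
*where $\mathrm{MI}$ denotes mutual information.*

The next statement is a form of the pinning lemma (Montanari, 2008; Raghavendra & Tan, 2012).

**Lemma 5** *Let $z$ be a random unit vector, $F$ a discrete random variable and $0<\xi<1/2$. There is a function $\pi$ of $(F,z)$ with $O(\xi^{-1}\log(1/\xi))$ bits such that $\mathbb E\|\mathrm{Cov}(z\mid F,\pi)\|\le\xi$.*

*Proof.* Repeatedly reveal the inner product of $z$ with a top eigenvector of its current conditional covariance, rounded to a grid of spacing $\sqrt\xi$. The remaining variance in that direction is at most $\xi/4$. While the conclusion fails, each step raises the expected squared norm of the conditional mean by at least $3\xi/4$. That quantity is at most one. ∎

### A.2 PROOF OF LEMMA 1

*Construction.* Start with $V_0^i=\{0\}$. Let $\tilde w_j^i$ be the unit vector along the component of $w_j^i$ orthogonal to $V_j^i$. If that component vanishes, choose a unit vector orthogonal to $V^i_j$ by a fixed rule. Write
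$$P_i\tilde w_j^i=\tau\tilde w_j^i+\sqrt{\tau(1-\tau)}\,\hat z_{j+1}^i,$$
where $\hat z_{j+1}^i$ is a unit vector orthogonal to $\tilde w_j^i$. Set $V_{j+1}^i=V_j^i+\mathrm{span}\{\tilde w_j^i,\hat z_{j+1}^i\}$, which is invariant under $P_i$. Let $z_{j+1}^i$ be the nearest point to $\hat z_{j+1}^i$ in a fixed $(1/n)$-net of the sphere of size at most $(3n)^n$. This proves (a).

*Proof of (b).* Let $\mathcal G_j$ be generated by all products $P_i\tilde w_\ell^i$ with $\ell<j$. By induction and rotation invariance, the $P_i$ are independent given $\mathcal G_j$, and each is a uniform projection of rank $n/k-j$ on $(V_j^i)^\perp$. Hence, given $\mathcal G_j$:

- the vectors $\hat z_{j+1}^i$ are independent, and each is uniform on the unit sphere of a subspace of dimension $n-2j-1$;
- $\tau$ has a beta distribution with mean $1/k+O(j/n)$ and variance $O(1/n)$.

The first fact gives the claim about inner products, and so $\|w_j^i\|\approx1$. For $l\ne i$, the vector $\hat z_j^l$ is independent of the $2j$-dimensional space $V_j^i$ given $\mathcal G_{j-1}$. Its projection on that space is therefore negligible, and $\tilde w_j^i\approx w_j^i$. The second fact gives $Y_i\tilde w_j^i\approx\hat z_{j+1}^i$. This proves (b). No estimate here uses an error bound from an earlier level, so the constants do not depend on $j$.

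*Proof of (c).* By (1) and (b), $Y_iz_j^i\approx w_{j-1}^i+\frac{k-2}{\sqrt{k-1}}z_j^i$. We also have
$$\sqrt k\,u_j=\sqrt{k-1}\,w_j^i+z_j^i,\qquad\Lambda=I+\frac{\sqrt{k-1}}k\sum_iY_i .$$
With $\beta=(k-1)/k$ and $u_0=e/\sqrt\beta$, these identities give
$$\Lambda u_0\approx u_0+u_1,\qquad\Lambda u_j\approx\beta(u_{j-1}+2u_j+u_{j+1})\quad(j\ge1).$$

Define $\theta\in(0,1)$ by $\beta(1-\theta)^2=\lambda\theta$, and put $\alpha=1/(\sqrt\beta(1+\lambda-\theta))$. Then
$$\sqrt{\lambda/2}\le\log(1/\theta)\le\sqrt{2\lambda},\qquad 1/(3\sqrt\lambda)\le\alpha\le2/\lambda .$$
Let $j_0=\lceil2\lambda^{-1/2}\log n\rceil$ and
$$\tilde v=\alpha\Big(\beta u_0+\sum_{j=1}^{j_0}(-\theta)^ju_j\Big).$$
In $(\lambda I+\Lambda)\tilde v$, the coefficient of $u_0$ is $\sqrt\beta$ and those of $u_1,\dots,u_{j_0-1}$ vanish. The last two coefficients have size at most $\alpha\theta^{j_0}\le\alpha/n$. Thus $(\lambda I+\Lambda)\tilde v\approx e$, so $\tilde v\approx v$. Now (c) follows from (b). ∎

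### A.3 LEMMA 6 AND ITS PROOF

Fix a client and write $P=P_i$ and $Y=Y_i$. Define $\langle d,d'\rangle_P=d^\top(I+kP)d'$. From (1),
$$\|Yd\|^2\le\|d\|_P^2=2\|d\|^2+\sqrt{k-1}\,\langle d,Yd\rangle. \tag{2}$$
Put $L=\lceil n^{1/50}\rceil$.

**Lemma 6** *Let $\mathcal T$ be a random list of at most $L$ pairs $(\phi_a,d_a)$ with $\|\phi_a\|\le1$. Suppose the matrix $(\langle d_a,d_b\rangle_P)_{a,b}$ always has norm at most $2$. Then, for an absolute constant $C_0$,*
$$\mathbb E\sum_a\langle\phi_a,Yd_a\rangle^2\le\frac{C_0}n\big(\mathrm{MI}(P;\mathcal T)+L^2\big).$$

*Proof.* Let the columns of $O$ be an orthonormal basis for the span of the listed vectors. Put $\Gamma=kO^\top PO$ and $D=\|\Gamma^{1/2}-I\|_F$. We have $\Gamma-I=(\Gamma^{1/2}-I)(\Gamma^{1/2}+I)$ and $(\Gamma^{1/2}+I)^2\preceq2(\Gamma+I)$. Therefore
$$\sum_a\langle\phi_a,Yd_a\rangle^2\le\frac1{k-1}\sum_a\|(\Gamma-I)O^\top d_a\|^2\le\frac{4D^2}{k-1}. \tag{3}$$

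Now hold $O$ fixed, and write $P=U^\top P_0U$, with $U$ uniform on $SO(n)$ and $P_0$ a coordinate projection. Then $D$ is the Euclidean distance from the singular values of $\sqrt kP_0UO$ to the all-ones vector. So $D$ is $\sqrt k$-Lipschitz in $U$. Each entry of $\Gamma-I$ has second moment at most $2k/n$, which gives
$$\mathbb ED^2\le\mathbb E\|\Gamma-I\|_F^2\le8kL^2/n .$$
By Lemma 3, $\mathbb E\exp(cnD^2/k)\le\exp(CL^2)$ for every fixed $O$. For the random list, Lemma 4 then gives $\mathbb ED^2\le C(k/n)(\mathrm{MI}(P;\mathcal T)+L^2)$. Substitute this in (3). ∎

### A.4 LEMMA 7 AND ITS PROOF

The next lemma says that, in a direction the client cannot anticipate, only its new bits count.

**Lemma 7** *Let $F$ be discrete with entropy at most $Z^Cn^{1.01}$, and let $B$ be independent of $P$ given $F$. Let $\omega$ be a binary string determined by $(F,P,B)$. Let $\phi,d$ be determined by $(F,B,\omega)$, with $\|\phi\|\le1$ and $\|d\|\le2\sqrt k$. Suppose that*
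$$\mathbb E\big\|\mathbb E[dd^\top\mid F,P]\big\|\le n^{-1/5}.$$
*Then the positive part of $\langle\phi,Yd\rangle^2-8C_0\frac{|\omega|}n\|d\|_P^2$ is negligible.*

*Proof.* Put $\eta=n^{-1/100}$. Let $\varrho$ be the least integer power of two with $\varrho^2\ge\|d\|_P^2+\eta$. It takes $O(\log n)$ values. By (2), the variable $G=\langle\phi,Yd\rangle^2/\varrho^2$ is at most one. Let $E$ be the event $G>2C_0|\omega|/n$.

Given $F$, draw $B_1,\dots,B_L$ from the conditional law of $B$, independently of each other and of $P$. Each triple $(F,P,B_a)$ has the law of $(F,P,B)$, and so defines $\omega_a,\phi_a,d_a,\varrho_a,E_a$. These copies are independent given $(F,P)$. The hypothesis on $d$ therefore gives
$$\mathbb E\sum_{a\ne b}\Big\langle\frac{d_a}{\varrho_a},\frac{d_b}{\varrho_b}\Big\rangle_P^2\le\frac{4k(k+1)^2L^2n^{-1/5}}{\eta^2}\le\mathrm{err}.$$
The diagonal entries of this Gram matrix are at most one. So its norm is at most $2$, except with probability $\mathrm{err}$.

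In the exceptional case let $\mathcal T$ be empty. Otherwise, let it list the pairs $(\phi_a,d_a/\varrho_a)$ for which $E_a$ holds. The list is determined by $F$, the $B_a$, the set of selected indices, and the selected pairs $(\omega_a,\varrho_a)$. Given $F$, the $B_a$ carry no information about $P$. Also, a string of length $s$ has a prefix-free code of length $2s+1$. Hence
$$\mathrm{MI}(P;\mathcal T)\le Z^Cn^{1.01}+L\big(2\,\mathbb E[|\omega|\mathbf 1_E]+O(\log n)\big).$$

Apply Lemma 6 and divide by $L$:
$$\mathbb E[G\mathbf 1_E]\le\frac{2C_0}n\mathbb E[|\omega|\mathbf 1_E]+\mathrm{err}.$$
This says that $\mathbb E(G-2C_0|\omega|/n)_+\le\mathrm{err}$. Finally, $\langle\phi,Yd\rangle^2=G\varrho^2\le4G\|d\|_P^2+4\eta$. ∎

### A.5 PROOF OF LEMMA 2

For any hint, let $\phi$ be a unit vector along the conditional mean in the definition of $A_j^i(t)$. The expectation in that definition is at most $\mathbb E\langle\phi,z_j^i\rangle^2$.

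At $t=0$, the vector $\phi$ is one of $2^{\sqrt n}$ vectors determined by $\mathcal W_{j-1}$. The conditional uniformity shown in A.2, the spherical tail bound and a union bound give $A_j^i(0)=O(n^{-1/2})$. Now fix $j,t\ge1$.

*Step 1: pinning.* Let $F_0$ consist of $(\mathcal W_{j-1},\Pi_{t-1})$, followed by a message from each client $l$ that pins $z_j^l$ as in Lemma 5, with $\xi=n^{-1/5}$. Let $F_1$ consist of $F_0$, phase $t$, and a second set of such messages. Both are transcripts, so the inputs are independent given either one. In particular, pinning by other clients does not change the conditional law of $z_j^l$. Hence
$$\mathbb E\|\mathrm{Cov}(z_j^l\mid F_r)\|\le n^{-1/5}\qquad(r=0,1). \tag{4}$$

Put $\bar z_r^l=\mathbb E[z_j^l\mid F_r]$ and $\Delta^l=\bar z_1^l-\bar z_0^l$. The pinning messages have fewer than $\sqrt n$ bits in total, so they form a hint. Therefore
$$\mathbb E\|\bar z_0^l\|^2\le A_j^l(t-1),\qquad\mathbb E\|\bar z_0^l\|^2+\mathbb E\|\Delta^l\|^2=\mathbb E\|\bar z_1^l\|^2\le A_j^l(t). \tag{5}$$

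For $l\ne l'$, conditional independence gives $\langle\bar z_r^l,\bar z_r^{l'}\rangle=\mathbb E[\langle z_j^l,z_j^{l'}\rangle\mid F_r]\approx0$. By (4), $\langle\bar z_0^l,\Delta^{l'}\rangle\approx0$. It follows that $\langle\Delta^l,\Delta^{l'}\rangle\approx0$.

*Step 2: one client.* Fix $i$. Put $B=(P_l)_{l\ne i}$, $w=w_j^i$, $\bar w_r=\mathbb E[w\mid F_r]$ and $d=\bar w_1-\bar w_0$. Step 1 gives
$$\|\bar w_0\|^2\approx\frac1{k-1}\sum_{l\ne i}\|\bar z_0^l\|^2,\qquad\|d\|^2\approx\frac1{k-1}\sum_{l\ne i}\|\Delta^l\|^2. \tag{6}$$

The vector $w$ is a function of $(\mathcal W_{j-1},B)$, so it is independent of $P$ given $F_r$. Thus $\bar w_r=\mathbb E[w\mid F_r,P]$, and
$$\mathbb E\|\mathrm{Cov}(w\mid F_r,P)\|\le n^{-1/5},\qquad\mathbb E[dd^\top\mid F_0,P]\preceq\mathrm{Cov}(w\mid F_0,P). \tag{7}$$
In particular, $d$ has negligible inner product with any vector of norm at most $Z^C$ that is determined by $(F_0,P)$.

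Let $\chi$ be $Y\bar w_0$ rounded to accuracy $1/n$, and put $F_r'=(F_r,z_j^i,\chi)$. The added data are functions of $(F_0,P)$ and have $O(n\log n)$ bits. So $P$ and $B$ are independent given $F_r'$, the bounds (7) are unchanged, and $F_r'$ meets the entropy condition of Lemma 7.

*Step 3: $Y$ preserves the lengths of $\bar w_0$ and $d$.* By Lemma 1(b), $\langle w,Yw\rangle\approx0$. Apply Lemma 7 with $F_r'$, the empty string, the direction $w-\bar w_r$ and the test vector $(w+\bar w_r)/(2\sqrt k)$. This gives
$$\langle w,Yw\rangle-\langle\bar w_r,Y\bar w_r\rangle=\langle w+\bar w_r,\,Y(w-\bar w_r)\rangle\approx0 .$$
So $\langle\bar w_r,Y\bar w_r\rangle\approx0$ for $r=0,1$. Since $\langle Y\bar w_0,d\rangle\approx0$ by (7), we also get $\langle d,Yd\rangle\approx0$. By (1) and (2),
$$\|\chi\|^2\approx\|\bar w_0\|^2,\qquad\|Yd\|^2\approx\|d\|^2,\qquad\|d\|_P^2\approx2\|d\|^2. \tag{8}$$

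*Step 4: predicting the next level.* Let $h$ be any hint, and let $\phi$ be a unit vector determined by $(\mathcal W_j,\Pi_t,h)$. Then $\phi$ is a function of $(F_1',B,h)$. Lemma 7 with $\omega=h$ gives $\langle\phi,Y(w-\bar w_1)\rangle\approx0$. Hence
$$\langle\phi,z_{j+1}^i\rangle\approx\langle\phi,Yw\rangle\approx\langle\phi,\chi+Yd\rangle .$$

Let $\hat\chi$ be the unit vector along $\chi$, or $e$ if $\chi=0$. Choose a unit vector $\phi^\perp\perp\hat\chi$ with $\phi\in\mathrm{span}\{\hat\chi,\phi^\perp\}$. By (7), $\langle\hat\chi,Yd\rangle\approx0$. Therefore
$$\langle\phi,\chi+Yd\rangle^2\le\langle\hat\chi,\chi+Yd\rangle^2+\langle\phi^\perp,Yd\rangle^2\approx\|\bar w_0\|^2+\langle\phi^\perp,Yd\rangle^2 .$$

Let $N_i$ be the number of bits that client $i$ writes in phase $t$. Let $\omega$ consist of $h$, the second pinning message of client $i$, and those $N_i$ bits. Then $|\omega|\le N_i+2\sqrt n$. From $(F_0',B,\omega)$ one can replay the phase and compute $\phi^\perp$ and $d$.

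Put $p_i=\min\{1,16C_0N_i/n\}$. Up to a negligible term,
$$\langle\phi^\perp,Yd\rangle^2\le p_i\|d\|^2 .$$
Where $p_i<1$, this follows from Lemma 7, (7) and (8). Where $p_i=1$, it follows from (8) alone. Combining these estimates with (6) gives
$$A_{j+1}^i(t)\le\frac1{k-1}\sum_{l\ne i}\mathbb E\big[\|\bar z_0^l\|^2+p_i\|\Delta^l\|^2\big]+\mathrm{err}. \tag{9}$$

*Step 5: summing over clients.* Take $c_1=1/(32C_0)$.

In case (i), $\sum_ip_i\le\delta k/2\le\delta(k-1)$ on every input, however the protocol divides its bits among the clients. Summing (9) and using (5) gives
$$A_{j+1}(t)\le(1-\delta)A_j(t-1)+\delta A_j(t)+\mathrm{err}.$$
Since $A_{j+1}(t)$ is nondecreasing in $t$, the same inequality one level higher gives $A_{j+2}(t)\le A_{j+1}(t)+\mathrm{err}$. The claim follows.

In case (ii), $p_1\le\delta$ and $p_2\le1$. So (5) and (9) give
$$A_{j+1}^1(t)\le(1-\delta)A_j^2(t-1)+\delta A_j^2(t)+\mathrm{err},\qquad A_{j+1}^2(t)\le A_j^1(t)+\mathrm{err}.$$
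The second inequality also holds at $t=0$. Composing the two proves the claim. ∎

### A.6 PROOF OF PROPOSITION 1

Put $R=\lfloor\log Z/(64\sqrt\lambda)\rfloor$ and $j=4R+1$. For large $Z$ we have $R\ge(\log Z)/128\ge1$. We can therefore fix an absolute constant $\delta$ with $(4\delta)^R\le Z^{-8}$.

Suppose the protocol in case (i), or client 1 in case (ii), never writes more than $R\lfloor c_1\delta kn\rfloor$ bits. Cut the transcript into $R$ phases that satisfy Lemma 2. Iterate that lemma $2R$ times, using $A_1(t)\le k$:
$$A_j(R)\le k\Pr\big(\mathrm{Bin}(2R,1-\delta)<R\big)+\mathrm{err}\le k(4\delta)^R+\mathrm{err}\le2Z^{-7}. \tag{10}$$

On the other hand, $\alpha\theta^j\ge Z^{-1/8}/(3\sqrt\lambda)$. By Lemma 1 and the accuracy of the output $\hat v$, with probability at least $1/4$,
$$|\langle\hat v,u_j\rangle|\ge Z^{-1/4}\lambda^{-1/2}\qquad\text{and}\qquad\|\hat v\|\le2/\lambda .$$
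On this event, $|\langle\hat v/\|\hat v\|,z_j^i\rangle|\ge Z^{-2}$ for some $i$. So for one fixed $i$ and one fixed sign, the event $\pm\langle\hat v/\|\hat v\|,z_j^i\rangle\ge Z^{-2}$ has probability at least $1/(8k)$.

Use the indicator of that event as a hint. Since $\hat v$ is a function of $\Pi_R$, we get $A_j(R)\ge Z^{-4}/(8k)$. This contradicts (10). ∎

### A.7 PROOF OF THEOREM 1 AND COROLLARY 1

*Lower bound.* Call the clients in $S$ active, and add one more active client if $|S|=1$. Let $k$ be their number, and put $n=k\lfloor q/k\rfloor$. Give the active clients the projections $P_i$, extended by zero to $\mathbb R^q$. Put $P_i=0$ for the other clients. Define
$$H_i=\frac I\kappa+\frac{P_i}2,\qquad g_i=\frac12y^\top H_iy-\langle x,y\rangle,\qquad f_i=\langle e,y\rangle .$$
Assumption 1 holds at $x=0$, where $y^*=0$. With $\lambda=2m/\kappa$,
$$\nabla\Phi(0)=H^{-1}e=2m(\lambda I+\Lambda)^{-1}e .$$
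The inactive clients have fixed data, so their messages can be computed by everyone and omitted.

By Markov's inequality, each of the following fails with probability at most $1/8$:

- the squared error is at most $8\epsilon$;
- the clients in $S$ write at most $8\,\mathrm{cost}(S)$ bits;
- when $|S|=1$, the total length is at most $8q^{1.01}\le20n^{1.01}$.

Stop the protocol if it would exceed a length bound, and fix the best coins. This gives a deterministic protocol that, with probability at least $1/2$, finds $v$ within distance
$$\frac{\sqrt{8\epsilon}}{2m}\le2\sqrt{\epsilon/\kappa}\;\lambda^{-1/2}.$$
Proposition 1 with $Z=\kappa/\epsilon$ proves (b). The vector $H^{-1}e$ is also the minimizer in Corollary 1 when all $b_i=e$.

*Upper bound.* Let $v^*=H^{-1}b$ with $\|b\|\le2$, and put $r_i^*=H_iv^*-b$. The $r_i^*$ have mean zero. Define
$$\Psi=(1+\gamma/\kappa)\|v-v^*\|^2+(\gamma^2+\gamma)\sum_i\|r_i-r_i^*\|^2 .$$
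The unrounded update satisfies $r_i^+-r_i^*=H_i(v^+-v^*)$ and
$$(v^+-v^*)+\gamma(r_i^+-r_i^*)=(v-v^*)+\gamma(r_i-r_i^*-\bar r).$$
Take squared norms. On the left, use $2\langle u,H_iu\rangle\ge\|u\|^2/\kappa+\|H_iu\|^2$. On the right, the cross term averages to zero over $i$. Thus
$$\mathbb E_i\big[(1+\gamma/\kappa)\|v^+-v^*\|^2+(\gamma^2+\gamma)\|r_i^+-r_i^*\|^2\big]\le\|v-v^*\|^2+\frac{\gamma^2}m\sum_i\|r_i-r_i^*\|^2 .$$
Adding the unchanged terms gives $\mathbb E_i\Psi^+\le(1-\rho)\Psi$, with $\rho=1/(2\sqrt{m\kappa})$.

In the scaled coordinates, $\Psi$ is a squared Euclidean distance and the unrounded update is $\Delta$. The rounding is unbiased, with variance at most $\|\Delta\|^2+\zeta^2$. A half step therefore gives
$$\mathbb E\Psi_{\rm new}\le\tfrac12\Psi+\tfrac12\mathbb E_i\Psi^++\zeta^2/4\le(1-\rho/2)\Psi+\zeta^2/4 .$$
Initially $\Psi\le\kappa^C$. With $\zeta^2=\rho\epsilon/16$, we reach $\mathbb E\|\hat v-v^*\|^2\le\epsilon/16$ after $T=O(\sqrt{m\kappa}\log(\kappa/\epsilon))$ steps.

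The integers in $Q(\Delta)$ have absolute values summing to at most $4q$. A unary code therefore uses $O(q+l)$ bits. Given the chosen client, $\mathbb E\|\Delta\|^2\le\kappa^C$, so $\mathbb El=O(\log(\kappa/\epsilon))=O(q)$. Each client is chosen $T/m$ times on average, and so sends $O(\mathcal B)$ bits in expectation.

Rounding the two remaining uploads to accuracy $\sqrt\epsilon/(4\kappa)$ costs each client $O(q\log(\kappa/\epsilon))$ expected bits. The total root mean squared error is at most $\sqrt\epsilon$. This proves (a) and the upper bounds in Corollary 1. ∎

### A.8 PROOF OF THEOREM 2

*Lower bound.* Keep $H_i$ and $\lambda$ from A.7, and put $\nu=2/\kappa_\Phi$. Define
$$g_i=\frac12y^\top H_iy-\frac1\kappa\langle x,y\rangle,\qquad f_i=\frac{1+\nu}4\|x\|^2-\frac14\langle x,y\rangle-\langle e,x\rangle .$$
Then $y^*(x)=\lambda(\lambda I+\Lambda)^{-1}x$, and
$$\nabla^2\Phi=\tfrac12\big[(1+\nu)I-\lambda(\lambda I+\Lambda)^{-1}\big].$$
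So Assumption 2 holds. With $\lambda'=\nu\lambda/(1+\nu)$, the minimizer is
$$x^*=\frac2{1+\nu}\,e+\frac{2\lambda}{(1+\nu)^2}(\lambda'I+\Lambda)^{-1}e .$$

If $\|\nabla\Phi(\hat x)\|^2\le8\epsilon$, then $\|\hat x-x^*\|\le\kappa_\Phi\sqrt{8\epsilon}$. This determines $(\lambda'I+\Lambda)^{-1}e$ within $O(\sqrt\epsilon/\lambda')$. Since $\lambda'\ge1/(\kappa\kappa_\Phi)$, that error is at most $\epsilon^{1/4}\lambda'^{-1/2}$. Truncate the protocol as in A.7, and apply Proposition 1 with $Z=1/\epsilon$ and $\lambda'=\Theta(m/(\kappa\kappa_\Phi))$.

*Upper bound.* At any $x$, one run of Algorithm 1 finds $y^*(x)$ and a second gives the hypergradient. Rescale the right-hand sides before each run. By A.7, the estimate $\hat h$ has root mean squared error at most $\sigma(1+\|x\|)$, at an expected cost of $O(q\sqrt{\kappa/m}\log(\kappa/\sigma))$ bits per client. We take $\sigma=\epsilon^{C}$.

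Put $s=\kappa_\Phi^{-1/2}$ and $\varrho=(1-s)/(1+s)$. Starting from $x_{-1}=x_0=0$, run the heavy-ball iteration
$$x_{t+1}=x_t-\frac4{(1+s)^2}\hat h_t+\varrho^2(x_t-x_{t-1}).$$
In every eigendirection of $\nabla^2\Phi$, both characteristic roots have modulus $\varrho$. A unit perturbation therefore has size at most $(t+1)\varrho^t$ after $t$ steps, and these sizes sum to at most $\kappa_\Phi$. Hence
$$\|x_t-x^*\|_{L^2}\le(2t+1)\varrho^t\|x^*\|+4\kappa_\Phi\sigma\max_{t'<t}\big(1+\|x_{t'}\|_{L^2}\big).$$

Since $\|x^*\|\le2\kappa\kappa_\Phi$, induction bounds all the $\|x_t\|_{L^2}$ by a fixed polynomial in $\kappa\kappa_\Phi$. After $O(\sqrt{\kappa_\Phi}\log(1/\epsilon))$ steps the right side is at most $\sqrt\epsilon$, so the iterate is $\epsilon$-stationary. Multiplying by the cost per step completes the proof. ∎
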